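\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{\bf Agglomerative Clustering with Optimal Recovery\\ and DP-Means Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster tree should contain the well-separated clusterings of its data, and it should offer a cheap flat clustering at every granularity. Monath et al.\ showed that their Sub-Cluster Component algorithm (SCC) recovers $\delta$-separated clusterings when $\delta\ge6$, or $\delta^2\ge30$ for squared Euclidean distances, and derived a DP-Means guarantee under the same assumption. We give a randomized agglomerative algorithm for $N$ Euclidean points that recovers every $\delta$-separated clustering for any $\delta>4$, which is the optimal range. With no assumption on the data, the same tree contains, for every value of the DP-Means penalty, a partition of expected approximation ratio $\Lambda+O(1)$, where
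\[
\Lambda^2g^{4\Lambda}=N,\qquad g=\frac{(\delta-1)^2}{2\sqrt{\delta(\delta-2)}} .
\]
We prove that no tree with this recovery property can guarantee a ratio below $\Lambda-5$. This determines the best ratio, about $\ln N/(4\ln g)$, up to an additive absolute constant. The ratio drops to a constant if only those separated clusterings that are near-optimal for some penalty must be recovered. We also find the exact separation threshold of SCC itself.
\end{abstract}

\section{Introduction}

Hierarchical clustering is often a step towards a flat clustering. In entity resolution or topic discovery the number of clusters is unknown, so one builds a tree once and later selects partitions from it. Two guarantees are natural for such a tree. The first is \emph{recovery}: a clustering whose parts are small and far apart should appear in it. The second is \emph{approximation}: at each granularity, some partition in it should have nearly optimal cost. A standard cost for an unknown number of clusters is DP-Means \citep{kulis}, which adds a penalty $\lambda$ per cluster to the $k$-means cost.

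Monath et al.\ \citep{scc} pursued both guarantees with SCC, an agglomerative method that performs many merges per round. Their analysis assumes $\delta$-separation: the target centers are at least $\delta$ cluster radii apart. Their main theorem gives recovery for $\delta\ge6$ in a metric space. For squared Euclidean distances it needs a ratio of $30$ between the squares, that is, $\delta^2\ge30$. From recovery they derive a $2$-approximation for DP-Means, by an argument that concerns one value of $\lambda$. Other values of $\lambda$, and data that are not separated, are not covered.

Each guarantee is attainable alone. Single linkage gives recovery for $\delta>4$ \citep{bbv}. Hierarchical $k$-means algorithms \citep{plaxton,lin} give a constant ratio for every $\lambda$, but do not promise to keep separated clusters. In this paper we determine how well one tree can do both, and give an algorithm that does so.

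\medskip
\noindent\textbf{Theoretical Contributions (\S\ref{sec:analysis})}
\begin{itemize}
\item \textbf{Main result.} Our tree contains every $\delta$-separated clustering, for any $\delta>4$. On every dataset and for every $\lambda$, its expected DP-Means ratio is at most $\Lambda+550$ (Theorems~\ref{thm:rec} and~\ref{thm:upper}).
\item \textbf{Optimality.} Recovery is impossible at $\delta=4$, and for $\delta>4$ it forces a worst-case ratio of at least $\Lambda-5$ (Theorem~\ref{thm:lower}). In particular, the factor $2$ of \citep{scc} cannot hold for all $\lambda$, for SCC or any other algorithm with its recovery property.
\item \textbf{Constant ratios.} A tree can contain every separated clustering that is a $2$-approximation for some $\lambda$ and still be an $O(1)$-approximation for all $\lambda$ (Theorem~\ref{thm:const}). Given any prescribed nested clusters, our tree is within a factor $35$ of the best tree containing them (Theorem~\ref{thm:constrained}).
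\item \textbf{Unmodified SCC.} The constant $30$ of \citep{scc} can be replaced by $12+8\sqrt2\approx23.31$, and by any number above $16$ if the centers are the cluster means. Neither value can be lowered (Proposition~\ref{prop:scc}).
\end{itemize}

\section{Seeded Refinement Algorithm}

We fix notation and then describe the algorithm.

\subsection{Definitions}

The dataset $X\subset\mathbb{R}^d$ consists of $N\ge2$ distinct points. For nonempty $C\subseteq X$, let $\mu_C$ be its mean, let $r(C)$ be the radius of its smallest enclosing ball, and let $W(C)=\sum_{x\in C}\|x-\mu_C\|^2$. For a family $\bS$ of disjoint sets, $W(\bS)=\sum_{C\in\bS}W(C)$.

\begin{definition}[Hierarchy]
A family of nonempty subsets of $X$ is \emph{laminar} if any two members are nested or disjoint. A \emph{hierarchy} is a laminar family that includes $X$ and all singletons. Its members are \emph{nodes}, and the \emph{children} of a node are the maximal nodes strictly inside it. A hierarchy $\cT$ \emph{contains} a partition $\bS$ of $X$ if $\bS\subseteq\cT$.
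\end{definition}

\begin{definition}[$\delta$-Separation \citep{ksb,scc}]
A partition $\{C_1,\dots,C_k\}$ is \emph{$\delta$-separated} if there are centers $c_1,\dots,c_k$ in the ambient space with $\|c_i-c_j\|\ge\delta R$ for all $i\ne j$, where $R=\max_i\max_{x\in C_i}\|x-c_i\|$.
\end{definition}

We always measure $\delta$ in unsquared distances.

\begin{definition}[DP-Means \citep{kulis}]
For $\lambda>0$, the cost of a partition $\bS$ is $\DP_\lambda(\bS)=W(\bS)+\lambda|\bS|$. Its minimum over all partitions of $X$ is $\OPT(\lambda)$.
\end{definition}

For $\delta\ge4$, define $\alpha$, $g$ and $\Lambda>0$ by
\begin{equation}\label{eq:params}
\alpha=\sqrt{\delta(\delta-2)},\qquad g=\frac{\alpha+\alpha^{-1}}2=\frac{(\delta-1)^2}{2\alpha},\qquad \Lambda^2g^{4\Lambda}=N .
\end{equation}
The number $g$ increases with $\delta$, and $g\ge9/(4\sqrt2)>1.59$. For fixed $\delta$,
\[
\Lambda=\frac{\ln N-2\ln\ln N}{4\ln g}+O_\delta(1).
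\]

\begin{definition}[Skeleton]
A nonempty set $C\subseteq X$ is \emph{isolated} if $C=X$ or $\diam C<\dist(C,X\setminus C)$. The \emph{skeleton} $\cL_\delta$ consists of the isolated sets $C$ such that $r(C')\ge g\,r(C)$ for every isolated $C'\supsetneq C$.
\end{definition}

Isolated sets form a laminar family. Otherwise two of them would have points $x\in C\cap C'$, $y\in C\setminus C'$ and $y'\in C'\setminus C$, and then $\|x-y\|<\|x-y'\|<\|x-y\|$. Hence $\cL_\delta$ is a hierarchy.

\subsection{Proposed Approach}

The \emph{Seeded Refinement algorithm} (SR) takes a hierarchy $\cL$ of clusters that must be kept, by default $\cL_\delta$. It agglomerates the children of each node separately, and then decides how to interleave the resulting merges.

A \emph{grouping} at an internal node $v$ is a partition $P$ of its set of children. For a set $G$ of children, let $\mu_G$ be the mean of their union, and put
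\[
B(G)=\sum_{a\in G}|a|\,\|\mu_a-\mu_G\|^2=\min_z\sum_{a\in G}|a|\,\|\mu_a-z\|^2,\qquad B(P)=\sum_{G\in P}B(G).
\]
The usual decomposition of variance reads
\begin{equation}\label{eq:anova}
W\Big(\bigcup_{a\in G}a\Big)=B(G)+\sum_{a\in G}W(a).
\end{equation}
Steps 1 and 2 are run independently at every internal node $v$.

\paragraph{Step 1: seeds.}
Each child $a$ of $v$ draws an independent shift $s_a>0$ such that $s_a^2$ is exponential with rate $|a|$. For $\tau\ge0$, the set of seeds is
\[
Z(\tau)=\big\{a:\ \sqrt\tau\,s_a<\|\mu_a-\mu_b\|+\sqrt\tau\,s_b\ \text{ for every child $b$ with } s_b<s_a\big\}.
\]
As $\tau$ grows, $Z(\tau)$ shrinks to the single child of least shift. Its connection cost
\[
D(\tau)=\sum_a|a|\min_{b\in Z(\tau)}\|\mu_a-\mu_b\|^2
\]
is a nondecreasing step function with $D(0)=0$.

\paragraph{Step 2: rounds.}
Let $P_0$ group together children with equal means, and stop if $|P_0|=1$. Otherwise draw $U$ uniformly from $[0,1)$. Let $\eta_1$ be the least number of the form $10^{U+i}$, $i\in\mathbb{Z}$, that is at least the smallest positive value of $D$. Put $\eta_j=10^{j-1}\eta_1$.

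In round $j$, let $Z_j$ be the smallest set $Z(\tau)$ with $D(\tau)\le\eta_j$. Each group $G\in P_{j-1}$ chooses a seed $b\in Z_j$ minimizing $\|\mu_G-\mu_b\|$. Groups that choose the same seed merge, which gives $P_j$. We stop after the first round with $|Z_j|=1$. Define
\[
\varphi_v(\lambda)=\min_j\big\{B(P_j)+\lambda|P_j|\big\},
\]
and let $P^v(\lambda)$ be the last grouping that attains this minimum.

\paragraph{Step 3: assembly.}
Put $\Phi_v=0$ at the leaves. At internal nodes, working upwards, put
\[
\Psi_v(\lambda)=\varphi_v(\lambda)+\sum_{a\text{ child of }v}\Phi_a(\lambda),\qquad \Phi_v(\lambda)=\min\{W(v),\Psi_v(\lambda)\}.
\]
The root is always \emph{open}. Another internal node $v$ is open at $\lambda$ if its parent is open and $\Psi_v(\lambda)<W(v)$. Leaves are never open. For each open $v$ and each $G\in P^v(\lambda)$, take the union of the members of $G$ that are not open. The nonempty unions form a partition $\bS_\lambda$ of $X$. The output is
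\[
\cT=\cL\cup\bigcup_{\lambda>0}\bS_\lambda .
\]
Lemma~\ref{lem:assembly} shows that $\cT$ is a hierarchy. The algorithm is not given $\lambda$.

\section{Analysis}\label{sec:analysis}

We treat recovery first, then DP-Means, then general prescribed clusters, and finally running time. The proofs are in Appendix~\ref{app}.

\subsection{Recovering Separated Clusterings}

\begin{theorem}\label{thm:rec}
Let $\bS^\star$ be $\delta$-separated with radius $R$, where $\delta>4$. Then $\bS^\star\subseteq\cL_\delta\subseteq\cL_4$. With either skeleton, the output of SR always contains $\bS^\star$, as the set of its maximal nodes of diameter at most $2R$. On some datasets, no hierarchy contains all $4$-separated clusterings.
\end{theorem}

The proof (\S\ref{pf:rec}) shows that adding any outside point to a separated cluster multiplies its radius by at least $g$. This growth rate is exact, and it governs both DP-Means bounds below.

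For comparison, we determine what SCC itself needs. In one round of SCC, each sub-cluster is linked to its nearest other sub-cluster if their linkage is at most the current threshold, and the connected components are merged. The threshold advances after a round without a merge.

\begin{proposition}\label{prop:scc}
Let $p\ge1$ and $q>1$. Run SCC on a finite subset of a metric space, with the average $p$-th power of distance as linkage. Use thresholds $\tau_i=q^i\tau_0$ for $i\ge0$, where $\tau_0>0$ is at most the $p$-th power of the least interpoint distance. A $\delta$-separated clustering is one of the partitions produced if
\begin{enumerate}
\item[(a)] $\delta\ge2+2q^{1/p}$, or
\item[(b)] the space is normed, the centers are the cluster means, $\delta>4$, and $\delta\ge1+2q^{1/p}$.
\end{enumerate}
None of these three bounds on $\delta$ can be lowered in general.
\end{proposition}

For doubling thresholds and $p=1$, this shows that the constant $6$ of \citep{scc} is exact. For $p=2$ the conditions become $\delta^2\ge12+8\sqrt2$ and $\delta^2>16$. The proof (\S\ref{pf:scc}) sharpens the induction of \citep{scc}.

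\subsection{Approximating the Nonparametric Objective}

The next theorem makes no separation assumption.

\begin{theorem}\label{thm:upper}
Let $\delta\ge4$ and run SR on $\cL_\delta$. For every dataset and every $\lambda>0$,
\[
\E\,\DP_\lambda(\bS_\lambda)\le(\Lambda+550)\,\OPT(\lambda).
\]
\end{theorem}

With $\cL_4$, a single tree recovers the separated clusterings for all $\delta>4$ and has expected ratio at most $0.54\ln N+O(1)$.

The logarithm has a simple cause. To split a dense cluster, a partition in the tree must also split every separated cluster around it, and each of these can leave behind an extra part of cost $\lambda$. The proof (\S\ref{pf:upper}) shows that only about $2\Lambda$ such levels matter, and that each chain of them is shared by at least two optimal clusters. This loss cannot be avoided.

\begin{theorem}\label{thm:lower}
For every $\delta>4$ and $N\ge2$ there are $N$ points in dimension $O(\log N)$ and a $\lambda>0$ with the following property. If a hierarchy contains all $\delta$-separated clusterings, then every partition $\bS$ that it contains has $\DP_\lambda(\bS)\ge(\Lambda-5)\,\OPT(\lambda)$.
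\end{theorem}

The proof is in \S\ref{pf:lower}. The bound holds for each hierarchy separately, so it applies to randomized algorithms of any running time. With $\delta=6$ it applies to SCC, on data satisfying the hypothesis of \citep[Theorem~2]{scc}. That theorem does not specify $\lambda$, and it is false if read as a statement about all $\lambda$.

The separated clusterings that force this lower bound are not all good DP-Means solutions. If we ask to keep only those that are, the ratio becomes constant.

\begin{theorem}\label{thm:const}
For every $\beta\ge1$ and every dataset, one can compute in polynomial time a hierarchy $\cL$ on which SR has both of the following properties.
\begin{enumerate}
\item[(a)] The output contains every clustering that is $\delta$-separated for some $\delta>4$ and is a $\beta$-approximation to DP-Means for some penalty.
\item[(b)] $\E\,\DP_\lambda(\bS_\lambda)\le(24\beta+548)\,\OPT(\lambda)$ for every $\lambda>0$.
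\end{enumerate}
\end{theorem}

With $\beta=2$, this tree contains a $2$-approximation whenever a separated target is one, which is the situation considered in \citep{scc}. It contains an optimum whenever some optimum is separated. In all other cases it has a constant expected ratio. See \S\ref{pf:const} for the proof.

\subsection{Hierarchies with Prescribed Clusters}

SR is also near-optimal on each instance, even if the clusters in $\cL$ have no geometric structure. They could, for example, come from an existing taxonomy. Let $\OPT_\cL(\lambda)$ be the least cost of a partition $Q$ for which $\cL\cup Q$ is laminar. No hierarchy that includes $\cL$ contains a cheaper partition, even one built for this $\lambda$.

\begin{theorem}\label{thm:constrained}
For every hierarchy $\cL$ and every $\lambda>0$, SR satisfies $\E\,\DP_\lambda(\bS_\lambda)\le35\,\OPT_\cL(\lambda)$. If $\cL$ consists only of $X$ and the singletons, then $\E\,\DP_\lambda(\bS_\lambda)\le30\,\OPT(\lambda)$.
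\end{theorem}

The factor does not grow with the depth of $\cL$, because \eqref{eq:anova} divides the cost additively among the nodes (\S\ref{pf:constrained}).

\subsection{Running Time}

Let $\Delta$ be the ratio of the largest to the smallest interpoint distance.

\begin{proposition}\label{prop:time}
The skeleton $\cL_\delta$ can be computed in polynomial time from the single-linkage tree and fewer than $2N$ smallest enclosing balls. On a hierarchy of isolated sets, Step 2 takes at most $2+2\log_{10}(N\Delta)$ rounds, with all nodes working simultaneously, and SR uses $O(N^2d\log(N\Delta))$ arithmetic operations.
\end{proposition}

See \S\ref{pf:time} for the proof.

\section{Related Work}

The closest work is that of Monath et al.\ \citep{scc}, who proposed to analyze one agglomerative tree for both recovery and DP-Means. They took the separation condition from Kushagra, Samadi and Ben-David \citep{ksb}. For $\delta>4$ it implies the strict separation of Balcan, Blum and Vempala \citep{bbv}, under which single linkage succeeds. Thus recovery in this range is not new by itself; our contribution is to combine it with the best possible approximation ratio. Isolated sets are classical, and they are the globally separated clusters in the recent axiomatic study of Kuroda et al.\ \citep{kuroda}.

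Other cost guarantees for linkage methods assume that the optimum is stable or separated. Examples are the pruned single-linkage tree of Awasthi, Blum and Sheffet \citep{abs} and the analysis of Ward's method by Gro{\ss}wendt, R\"oglin and Schmidt \citep{ward}. Without such assumptions, Plaxton \citep{plaxton} and Lin et al.\ \citep{lin} construct hierarchies that approximate $k$-means within a constant for all $k$, and hence DP-Means for all $\lambda$. See \citep{grosswendt,ar} for later work on this price of hierarchy. Theorem~\ref{thm:lower} shows that such hierarchies must sometimes omit a separated clustering. Prescribed structure has been studied for Dasgupta's objective by Chatziafratis, Niazadeh and Charikar \citep{cnc}.

SR borrows several techniques. Step 1 adapts the random shifts of Miller, Peng and Xu \citep{mpx}. Exponential clocks and random priorities were used for facility location in \citep{ans,cgjkv}, and constant-round parallel algorithms for flat $k$-means are now known \citep{cjjlw}. Step 2 is the nesting of solutions at geometric costs, with a random offset, from \citep{lin}; see also \citep{grosswendt} for the $k$-means case. Step 3 is a form of cost-complexity pruning \citep{cart}. The estimator in \S\ref{pf:const} is a squared-distance version of the sum of Mettu--Plaxton radii \citep{mp,bcis}.

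\section{Conclusion}

One hierarchy can always hold all $\delta$-separated clusterings exactly when $\delta>4$. In that range, the best DP-Means ratio it can guarantee is $\Lambda+O(1)$, and a round-based agglomerative algorithm attains it. Our upper bounds hold in expectation for each $\lambda$. We have not optimized the additive constant, which exceeds $\Lambda$ at practical data sizes, and we have not evaluated the algorithm empirically. A subquadratic implementation and the exact ratio in fixed dimension remain open.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:rec}}\label{pf:rec}

If $R=0$, all clusters are singletons and the recovery claims are immediate. Otherwise, distances within clusters are at most $2R$, and distances between clusters are at least $(\delta-2)R>2R$. So the clusters are isolated, and every set of diameter at most $2R$ lies inside one of them. It remains to check the growth condition for $C\in\bS^\star$ with $C\ne X$ and $r=r(C)>0$.

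The center $o$ of the smallest ball enclosing $C$ is a convex combination of points of $C$ at distance exactly $r$ from $o$. Averaging with the same coefficients gives
\begin{equation}\label{eq:meb}
\max_{x\in C}\|x-z\|^2\ge r^2+\|z-o\|^2\qquad\text{for all }z\in\mathbb{R}^d .
\end{equation}
Let $c$ be the center of $C$ in the separation condition, let $h=\|c-o\|$, and let $y\in X\setminus C$. Then $\|y-c\|\ge(\delta-1)R$, and $R\ge\sqrt{r^2+h^2}$ by \eqref{eq:meb}. Since $\delta-1=\sqrt{\alpha^2+1}$, Cauchy--Schwarz gives
\[
\|y-o\|\ge\sqrt{\alpha^2+1}\,\sqrt{r^2+h^2}-h\ge\alpha r .
\]
Suppose a ball of center $z$ and radius $r'$ contains $C\cup\{y\}$. Put $u=\|z-o\|$ and $t=r'+u$. Then $t\ge\alpha r>r$, and \eqref{eq:meb} gives $r'-u\ge r^2/t$. The function $t+r^2/t$ increases for $t\ge r$, so
\[
2r'\ge t+r^2/t\ge(\alpha+\alpha^{-1})r=2gr .
\]
Thus $C\in\cL_\delta$. Also $\cL_\delta\subseteq\cL_4$, because $g$ increases with $\delta$.

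Finally, let $X=\{0,2,4\}$. The partitions $\{\{0,2\},\{4\}\}$ and $\{\{0\},\{2,4\}\}$ are $4$-separated, with centers $1,5$ and $-1,3$ respectively. Their union is not laminar. \qed

\subsection{Proof of Proposition \ref{prop:scc}}\label{pf:scc}

SCC starts from singletons, so assume that some target cluster has at least two points. Then $\tau_0\le(2R)^p$, and some threshold $\tau$ satisfies $(2R)^p\le\tau<q(2R)^p$. In both cases $\delta>4$.

We show by induction that, through all rounds with threshold at most $\tau$, every sub-cluster $A$ lies in a target cluster $C$. If $A\ne C$, another sub-cluster of $C$ has linkage at most $(2R)^p$ to $A$. Every sub-cluster outside $C$ has linkage at least $((\delta-2)R)^p>(2R)^p$ to $A$. So the nearest neighbors of $A$ lie in $C$.

If $A=C$, its linkage to any other sub-cluster is at least $((\delta-2)R)^p$. In case (b) it is at least $((\delta-1)R)^p$, since Jensen's inequality gives $|C|^{-1}\sum_{x\in C}\|x-y\|^p\ge\|\mu_C-y\|^p$. In either case the linkage is at least $q(2R)^p>\tau$, so $A$ receives no link. This completes the induction. At threshold $\tau$, every proper part of a target cluster is linked to another part. So the threshold does not advance past $\tau$ until the target has been formed.

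For sharpness in (a), let $4<\delta<2+2q^{1/p}$. Take the clusters $\{-1,1\}$ and $\{\delta-1\}$, with centers $0$ and $\delta$, and let $\tau_0=(\delta-2)^p/q<2^p$. Nothing merges at $\tau_0$, and all three points merge in the first round at $\tau_1$. For (b) with $4<\delta<1+2q^{1/p}$, use $\{-1,1\}$, $\{\delta\}$ and $\tau_0=(\delta-1)^p/q$ in the same way.

For the bound $4$, take a regular $2m$-gon of side $2$. Its sides form two perfect matchings, and no hierarchy contains both. Each matching is $(2+2\cos(\pi/m))$-separated about its means, and this tends to $4$. \qed

\subsection{Lemmas on the Algorithm}

A \emph{top set} is a set $O$ of internal nodes of $\cL$ that includes $X$ and is closed under taking parents. Let $\partial O$ consist of the children of members of $O$ that are not themselves in $O$. It is a partition of $X$.

\begin{lemma}\label{lem:assembly}
The output $\cT$ is a hierarchy. For every $\lambda>0$ and every top set $O$,
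\[
\DP_\lambda(\bS_\lambda)\le W(\partial O)+\sum_{v\in O}\varphi_v(\lambda).
\]
\end{lemma}

\begin{proof}
The recursion in Step 3 minimizes the right side over top sets, and the set of open nodes attains the minimum. For this set the inequality follows from \eqref{eq:anova}, since deleting the open members of a group $G$ cannot increase $B(G)$.

Each cluster of $\bS_\lambda$ is a union of children of one node, so $\cL\cup\bS_\lambda$ is laminar. It remains to show that $\bS_\lambda$ refines $\bS_{\lambda'}$ for $\lambda<\lambda'$. Every $\Psi_v$ is nondecreasing, so a node that is open at $\lambda'$ is open at $\lambda$. Since $|P_j|$ is nonincreasing in $j$, the last minimizer of $B(P_j)+\lambda|P_j|$ is nondecreasing in $\lambda$. Hence $P^v(\lambda)$ refines $P^v(\lambda')$.

Consider a cluster of $\bS_\lambda$ formed at $v$. If $v$ is open at $\lambda'$, the children making up this cluster are still not open and still share a group. Otherwise $v$ lies inside a non-open child of an open node, and that child lies in one cluster of $\bS_{\lambda'}$.
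\end{proof}

\begin{lemma}\label{lem:seeds}
Fix an internal node and $\tau>0$. For each child $a$, let $M_a=\min_b\{\|\mu_a-\mu_b\|+\sqrt\tau s_b\}$, where $b$ ranges over all children. For every fixed grouping $Q$,
\[
\E\,D(\tau)\ \le\ \tau\,\E|Z(\tau)|\ =\ \sum_a|a|\,\E M_a^2\ \le\ \Big(\sqrt{2B(Q)}+\sqrt{\tau|Q|}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Almost surely the shifts are distinct and each minimum has a unique minimizer. Then $a\in Z(\tau)$ exactly when $a$ is its own minimizer. The minimizer $b$ for any $a$ is a seed. Indeed, if $\|\mu_b-\mu_{b'}\|+\sqrt\tau s_{b'}\le\sqrt\tau s_b$ for some $b'\ne b$, then by the triangle inequality $b'$ is also a minimizer for $a$. Hence $D(\tau)\le\sum_a|a|M_a^2$.

Let $Y$ be the minimum defining $M_a$, restricted to $b\ne a$. The variable $\tau s_a^2$ is independent of $Y$ and exponential with rate $\nu=|a|/\tau$. Therefore
\[
\Pr[a\in Z(\tau)\mid Y]=1-e^{-\nu Y^2}=\nu\,\E\big[\min\{\tau s_a^2,Y^2\}\mid Y\big]=\nu\,\E[M_a^2\mid Y].
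\]
Summing over $a$ proves the equality, and with it the first inequality.

For $G\in Q$, let $w=\sum_{a\in G}|a|$ and let $b(G)$ be the member of least shift. Then $\Pr[b(G)=a]=|a|/w$ and $\E s_{b(G)}^2=1/w$. It follows that
\[
\E\sum_{a\in G}|a|\,\|\mu_a-\mu_{b(G)}\|^2=2B(G),\qquad \E\sum_{a\in G}|a|\,\tau s_{b(G)}^2=\tau .
\]
For $a\in G$ we have $M_a\le\|\mu_a-\mu_{b(G)}\|+\sqrt\tau s_{b(G)}$. Minkowski's inequality now gives the last bound.
\end{proof}

\begin{lemma}\label{lem:local}
For every internal node $v$, every fixed grouping $Q$ at $v$, and every $\lambda>0$,
\[
\E\varphi_v(\lambda)\le30\big(B(Q)+\lambda|Q|\big)\qquad\text{and}\qquad \E\varphi_v(\lambda)\le35\big(B(Q)+\tfrac12\lambda|Q|\big).
\]
If $|Q|=1$, then $\varphi_v(\lambda)\le B(Q)+\lambda$ always.
\end{lemma}

\begin{proof}
The last claim holds because the final grouping of Step 2 has one group.

We show by induction that $B(P_j)\le\frac52\eta_j$ for $j\ge1$. Before round $j$ we have $B(P_{j-1})\le\eta_j/4$, by the induction hypothesis or because $B(P_0)=0$. Identify seeds with their means. For $a\in G\in P_{j-1}$ we have $\dist(\mu_G,Z_j)\le\|\mu_G-\mu_a\|+\dist(\mu_a,Z_j)$. Decompose the variance of each merged group, replace its mean by its seed, and apply Minkowski's inequality:
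\[
B(P_j)\le B(P_{j-1})+\sum_{G\in P_{j-1}}\sum_{a\in G}|a|\dist(\mu_G,Z_j)^2
\le B(P_{j-1})+\Big(\sqrt{B(P_{j-1})}+\sqrt{\eta_j}\Big)^2\le\tfrac52\eta_j .
\]

Fix $t>0$, put $\tau=t\lambda$, and condition on the shifts. If $D(\tau)=0$, then $|P_0|\le|Z(\tau)|$ and $B(P_0)=0$. Otherwise let $j$ be least with $\eta_j\ge D(\tau)$. No earlier round can afford the one-element seed set, so round $j$ is executed, and $|P_j|\le|Z_j|\le|Z(\tau)|$. Moreover $\log_{10}(\eta_j/D(\tau))$ is uniform on $[0,1)$. So the expectation of $B(P_j)$ over $U$ is at most $\kappa D(\tau)$, where $\kappa=\frac52\cdot\frac9{\ln10}<9.78$. By Lemma~\ref{lem:seeds},
\[
\E\varphi_v(\lambda)\le\kappa\,\E D(\tau)+\lambda\,\E|Z(\tau)|\le(\kappa+1/t)\Big(\sqrt{2B(Q)}+\sqrt{t\lambda|Q|}\Big)^2 .
\]
By Cauchy--Schwarz, the square is at most $\frac52(B(Q)+\lambda|Q|)$ for $t=\frac12$, and at most $\frac83(B(Q)+\frac12\lambda|Q|)$ for $t=\frac13$. Finally, $\frac52(\kappa+2)<30$ and $\frac83(\kappa+3)<35$.
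\end{proof}

The next lemma compares SR with the unconstrained optimum. Fix $\lambda$ and an optimal partition, and write $\OPT(\lambda)=W^\star+\lambda k$, where $k$ is its number of clusters. A uniformly random point of a cluster $C$, used as its center, has expected cost $2W(C)$. So there is a set $K\subseteq X$, with one point from each optimal cluster, such that
\begin{equation}\label{eq:centers}
\Gamma:=\sum_{x\in X}\rho(x)^2\le2W^\star,\qquad\text{where }\rho(x)=\dist(x,K).
\end{equation}
We use two immediate facts about an isolated set $C$.
\begin{enumerate}
\item[(F1)] If $C$ meets $K$, then for each $x\in C$ the nearest points of $K$ lie in $C$.
\item[(F2)] If $C$ misses $K$, then $\rho(x)>\diam C$ on $C$, and so $W(C)\le\sum_{x\in C}\rho(x)^2$.
\end{enumerate}
Call a node \emph{branching} if at least two of its children meet $K$.

\begin{lemma}\label{lem:floor}
Let $\cL$ be a hierarchy of isolated sets, and let $\bF\subseteq\cL$ be a partition of $X$. Let $\bM$ consist of the members of $\bF$ that meet $K$, and put $k'=|\bM|$. Let $O$ consist of $X$ and all nodes containing at least two members of $\bM$. Then $O\setminus\{X\}$ has at most $k'-1$ branching nodes, and
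\[
\E\,\DP_\lambda(\bS_\lambda)\le W(\bM)+\lambda|O|+274\,\Gamma+60\lambda k' .
\]
\end{lemma}

The coefficients of $W(\bM)$ and $\lambda|O|$ are exactly one, which is what makes Theorem~\ref{thm:upper} sharp.

\begin{proof}
The set $O$ is a top set. If $\bF=\{X\}$, then Lemma~\ref{lem:assembly}, the last claim of Lemma~\ref{lem:local} and \eqref{eq:anova} give $\DP_\lambda(\bS_\lambda)\le W(X)+\lambda$, as required. Otherwise each $v\in O$ strictly contains a member of $\bF$, so each child of $v$ is a union of members of $\bF$.

\emph{The boundary.} A node $C\in\partial O$ contains at most one member of $\bM$. If it contains none, (F2) applies. Suppose it contains $A\in\bM$, and let $x\in C\setminus A$. By (F1), the nearest point of $K$ to $x$ lies in $A$. As $A$ is isolated, $\diam A<\rho(x)$, and hence $\|x-\mu_A\|\le2\rho(x)$. Using $\mu_A$ as a center for $C$ gives $W(C)\le W(A)+4\sum_{x\in C}\rho(x)^2$. Summing, we get
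\[
W(\partial O)\le W(\bM)+4\Gamma .
\]

\emph{The groupings.} For $v\in O$, let $k_v\ge1$ be the number of its children that meet $K$. We build a grouping $Q_v$ with one group for each such child. Let $a$ be a child that misses $K$, and let $(x,z)\in a\times K$ be a closest pair. By (F1) applied to $v$, the point $z$ lies in a child $b$ of $v$. Put $a$ in the group of $b$.

Both $\diam a$ and $\diam b$ are less than $\|x-z\|$, so $\|\mu_a-\mu_b\|\le3\|x-z\|\le3\rho(y)$ for all $y\in a$. The children that miss $K$ belong to $\partial O$, so they are disjoint as $v$ varies. Using $\mu_b$ as the center of the group of $b$, we obtain
\[
\sum_{v\in O}B(Q_v)\le9\Gamma .
\]

\emph{The count.} A child that meets $K$ either belongs to $O\setminus\{X\}$ or is one of the $k'$ members of $\partial O$ that meet $K$. Hence $\sum_{v\in O}(k_v-1)=k'-1$. So $O$ has at most $k'-1$ branching nodes, and their values $k_v$ sum to at most $2k'$. Apply the first bound of Lemma~\ref{lem:local} at the branching nodes, and its last claim at the others:
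\[
\sum_{v\in O}\E\varphi_v(\lambda)\le30\cdot9\Gamma+60\lambda k'+\lambda|O| .
\]
Lemma~\ref{lem:assembly} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Apply Lemma~\ref{lem:floor}, taking for $\bF$ the maximal nodes $C\in\cL_\delta$ with $r(C)^2\le\Lambda\lambda/N$.

We always have $W(\bM)\le\sum_{C\in\bM}|C|\,r(C)^2\le\Lambda\lambda$. If $k'=k$, each member of $\bM$ contains exactly one point of $K$, and (F1) gives $W(\bM)\le\Gamma$. So in all cases
\begin{equation}\label{eq:WM}
W(\bM)\le\Gamma+\Lambda\lambda(k-k').
\end{equation}

Every $v\in O\setminus\{X\}$ has $r(v)^2>\Lambda\lambda/N$. Call such a node \emph{small} if $r(v)^2\le18\lambda/\Lambda$, and \emph{large} otherwise.

\emph{Small nodes.} In $\cL_\delta$, radii grow by a factor of at least $g$ from child to parent. A chain of $\ell$ small nodes therefore satisfies
\[
g^{2(\ell-1)}<18N/\Lambda^2=18g^{4\Lambda}<g^{4\Lambda+8},
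\]
so $\ell<2\Lambda+5$. The minimal small nodes are disjoint and each contains at least two members of $\bM$, so there are at most $k'/2$ of them. Every small node lies in the chain above a minimal one. Thus there are at most $(\Lambda+\frac52)k'$ small nodes.

\emph{Large nodes.} At most $k'-1$ of these are branching. Let $v$ be large and not branching, and let $b$ be its only child that meets $K$. Some $x\in v$ is at distance at least $r(v)$ from the center of the smallest ball enclosing $b$. Since $r(b)\le r(v)/g<\frac23r(v)$, we have $\dist(x,b)>r(v)/3$. By (F1), the nearest point of $K$ to $x$ lies in $b$, so
\[
\rho(x)^2>r(v)^2/9>2\lambda/\Lambda .
\]
Also $x\notin b$, so $v$ is the smallest node that contains $x$ and meets $K$. Different nodes $v$ thus give different points $x$. By \eqref{eq:centers}, there are at most $\Lambda\Gamma/(2\lambda)\le\Lambda W^\star/\lambda$ such nodes.

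Adding the root, we find $\lambda|O|\le(\Lambda+\frac72)\lambda k'+\Lambda W^\star$. With \eqref{eq:WM} and Lemma~\ref{lem:floor}, this gives
\[
\E\,\DP_\lambda(\bS_\lambda)\le\Lambda(W^\star+\lambda k)+275\,\Gamma+64\lambda k'\le(\Lambda+550)\,\OPT(\lambda).\qed
\]

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

The claim is trivial for $\Lambda\le6$, so assume $\Lambda>6$. Put $m=\lfloor2\Lambda\rfloor-2$ and $n=N-m$. By \eqref{eq:params}, $m=O(\log N)$ and $n\ge0.99N$. Let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb{R}^{m+1}$.

\emph{The dataset.} The core $C_0$ consists of $n$ distinct points of the segment $[-e_0,e_0]$, including both endpoints. Of these, $\lceil n/2\rceil$ are within $1/N$ of $e_0$, and the rest are within $1/N$ of $-e_0$. Therefore
\[
W(C_0)\ge\frac{\lceil n/2\rceil\lfloor n/2\rfloor}{n}\,(2-2/N)^2\ge N/3 .
\]
Starting from $o_0=0$, define for $1\le i\le m$
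\[
y_i=o_{i-1}+\alpha g^{i-1}e_i,\qquad o_i=o_{i-1}+(\alpha-g)g^{i-1}e_i,\qquad C_i=C_{i-1}\cup\{y_i\},
\]
and let $X=C_m$. Both $C_i$ and $o_i$ lie in the span of $e_0,\dots,e_i$. Since $1+(\alpha-g)^2=g^2$, induction shows that $C_i$ lies in the ball of radius $g^i$ about $o_i$.

\emph{Separation.} We claim that $\bS^{(i)}=\{C_i,\{y_{i+1}\},\dots,\{y_m\}\}$ is $\delta$-separated for each $0\le i<m$. Let
\[
R=g^i\sqrt{1+\alpha^{-2}}=g^i(\delta-1)/\alpha .
\]
Give $C_i$ the center $o_i-(g^i/\alpha)e_{i+1}$, and give $\{y_j\}$ the center $y_j+Re_j$. The largest distance from a point to its center is $R$. The centers of $C_i$ and $\{y_{i+1}\}$ differ in coordinate $i+1$ by
\[
(\alpha+\alpha^{-1})g^i+R=(\delta-1)R+R=\delta R .
\]
For $j\ge i+2$, the centers of all clusters listed before $\{y_j\}$ have coordinate $j$ equal to $0$. For the center of $\{y_j\}$, this coordinate is
\[
\alpha g^{j-1}+R\ge\alpha g^{i+1}+R=\tfrac\alpha2(\delta-1)R+R\ge\delta R,
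\]
because $\alpha>2$. This proves the claim. So a hierarchy as in the theorem has all of $C_0,\dots,C_{m-1}$ as nodes.

\emph{Partitions in the hierarchy.} Let $\lambda=\Lambda g^{2m}$, and note that
\[
(m+2)\lambda\le2\Lambda^2g^{4\Lambda-4}=2N/g^4\le N/3\le W(C_0).
\]
Let $\bS$ be a partition contained in the hierarchy. If one of its clusters contains $C_0$, then $\DP_\lambda(\bS)\ge W(C_0)\ge(m+2)\lambda$. Otherwise, by laminarity, $C_0$ is a union of at least two clusters of $\bS$. No other cluster can contain both $y_i$ and $y_j$ with $i<j$, since it would meet $C_i$ without containing it or lying inside it. Then $|\bS|\ge m+2$. In both cases $\DP_\lambda(\bS)\ge(m+2)\lambda$.

\emph{The optimum.} Use the two centers $\pm e_0$. Assign each core point to the nearer one, and each $y_i$ to $e_0$. Since $\|y_i-e_0\|\le2g^i$,
\[
\OPT(\lambda)\le2\lambda+1+4\sum_{i=1}^mg^{2i}\le2\lambda+8g^{2m}.
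\]
Hence
\[
\frac{\DP_\lambda(\bS)}{\OPT(\lambda)}\ge\frac{(m+2)\Lambda}{2\Lambda+8}\ge\frac{(2\Lambda-1)\Lambda}{2\Lambda+8}>\Lambda-5 .\qed
\]

\paragraph{Remark.} For $\lambda=cg^{2m}$ with any $0<c\le\Lambda$, the same argument gives the ratio $(m+2)c/(2c+8)$. The ratio therefore remains unbounded if $\lambda$ is any fixed multiple of the squared radius $R^2$ of the target $\bS^{(m-1)}$.

\subsection{Proof of Theorem \ref{thm:const}}\label{pf:const}

\emph{Estimating the optimum.} Define
\[
H(\lambda)=\sum_{x\in X}\ \min_{\emptyset\ne A\subseteq X}\frac1{|A|}\Big(\lambda+\sum_{y\in A}\|x-y\|^2\Big).
\]
For each size, the best $A$ consists of the points nearest to $x$, so $H$ is computable in polynomial time. We claim that
\begin{equation}\label{eq:H}
\tfrac14\OPT(\lambda)\le H(\lambda)\le2\,\OPT(\lambda).
\end{equation}
Taking for $A$ the optimal cluster of $x$ gives $H(\lambda)\le2W^\star+\lambda k$. For the other bound, apply Lemma~\ref{lem:seeds} with the singletons as children and $\tau=\lambda$. Assigning each point to its nearest seed shows that
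\[
\OPT(\lambda)\le\E\big[D(\lambda)+\lambda|Z(\lambda)|\big]\le2\sum_x\E M_x^2 .
\]
In a fixed set $A$, the point $b$ of least shift is uniformly distributed, and $\E s_b^2=1/|A|$. Since $M_x^2\le2\|x-b\|^2+2\lambda s_b^2$, we get $\sum_x\E M_x^2\le2H(\lambda)$. This proves \eqref{eq:H}.

\emph{The hierarchy.} Call a partition \emph{gapped} if every distance within a cluster is smaller than every distance between clusters. Its clusters are isolated. They are the components of the graph that joins points whose distance is at most the largest cluster diameter. So the gapped partitions are levels of single linkage, and they form a chain under refinement. This chain includes every $\delta$-separated partition with $\delta>4$.

For a gapped $\bS$, put $\lambda_\bS=W(\bS)/|\bS|$. \emph{Keep} $\bS$ if it is the partition into singletons or if $W(\bS)\le4\beta H(\lambda_\bS)$. Let $\cL$ consist of $X$ and the clusters of all kept partitions. Below we use that $\OPT(\lambda)$ is nondecreasing and $\OPT(\lambda)/\lambda$ is nonincreasing.

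\emph{Part (a).} Let $\bS$ be gapped, with $\lambda_\bS>0$ and $\DP_\lambda(\bS)\le\beta\,\OPT(\lambda)$. If $\lambda\le\lambda_\bS$, then $W(\bS)\le\beta\,\OPT(\lambda)\le\beta\,\OPT(\lambda_\bS)$. If $\lambda>\lambda_\bS$, then
\[
W(\bS)=\lambda_\bS|\bS|\le\beta\lambda_\bS\OPT(\lambda)/\lambda\le\beta\,\OPT(\lambda_\bS).
\]
In both cases \eqref{eq:H} shows that $\bS$ is kept.

\emph{Part (b).} By \eqref{eq:H}, every kept $\bS$ with $\lambda_\bS>0$ satisfies $W(\bS)=\lambda_\bS|\bS|\le8\beta\,\OPT(\lambda_\bS)$. Apply Lemma~\ref{lem:floor} with $\bF$ the coarsest kept partition for which $\lambda_\bF\le\lambda$. Then $W(\bM)\le W(\bF)\le8\beta\,\OPT(\lambda)$.

Each node of $O\setminus\{X\}$ belongs to a kept partition strictly coarser than $\bF$. If there is no such partition, then $\lambda|O|=\lambda\le\OPT(\lambda)$. Otherwise let $\bS$ be the finest one, so that $\lambda_\bS>\lambda$. The set $O$ is a laminar family of unions of clusters of $\bS$, and hence
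\[
\lambda|O|\le2\lambda|\bS|\le16\beta\lambda\,\OPT(\lambda_\bS)/\lambda_\bS\le16\beta\,\OPT(\lambda).
\]
Finally, $274\,\Gamma+60\lambda k'\le548\,\OPT(\lambda)$. Adding the three bounds proves (b). \qed

\subsection{Proof of Theorem \ref{thm:constrained}}\label{pf:constrained}

Let $Q$ attain $\OPT_\cL(\lambda)$. Let $O$ consist of $X$ and all nodes that do not lie inside a cluster of $Q$. This is a top set. By laminarity, each member of $O\setminus\{X\}$ is a union of at least two clusters of $Q$. Hence $|O|-1\le|Q|$.

Each $a\in\partial O$ lies in a cluster $C\in Q$, and $C$ lies inside the parent $v$ of $a$. A child of $v$ that belongs to $O$ cannot meet $C$, since it would then contain $C$ and hence $a$. So $C$ is a union of children of $v$ that belong to $\partial O$. Every cluster of $Q$ arises in this way from exactly one $v\in O$.

Let the grouping $Q_v$ have one group for each cluster arising from $v$, and a one-element group for each child of $v$ in $O$. By \eqref{eq:anova},
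\[
W(\partial O)+\sum_{v\in O}B(Q_v)=W(Q),\qquad \sum_{v\in O}|Q_v|=|Q|+|O|-1\le2|Q| .
\]
Lemma~\ref{lem:assembly} and the second bound of Lemma~\ref{lem:local} give $\E\,\DP_\lambda(\bS_\lambda)\le35(W(Q)+\lambda|Q|)$. If $X$ is the only internal node, apply the first bound of Lemma~\ref{lem:local} to an optimal partition instead. \qed

\subsection{Proof of Proposition \ref{prop:time}}\label{pf:time}

An isolated set $C$ is a component of the graph joining points at distance at most $\diam C$, so it is a single-linkage node. There are fewer than $2N$ such nodes. Testing them for isolation and comparing their radii gives $\cL_\delta$.

Scale the least interpoint distance to $1$. Let $a,b$ be disjoint isolated sets, and let $\gamma=\dist(a,b)\ge1$. Both have diameter less than $\gamma$, so
\[
\frac{W(a)}{|a|}=\frac1{2|a|^2}\sum_{x,y\in a}\|x-y\|^2\le\frac{\gamma^2}2\Big(1-\frac1N\Big),
\]
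and likewise for $b$. The mean squared distance between $a$ and $b$ is at least $\gamma^2$, and it equals $\|\mu_a-\mu_b\|^2+W(a)/|a|+W(b)/|b|$. Hence $\|\mu_a-\mu_b\|^2\ge1/N$. All positive values of $D$ thus lie in $[1/N,N\Delta^2]$, which gives the bound on rounds.

Let $n_v$ be the number of children of $v$, so that $\sum_vn_v\le2N$. A child $a$ leaves $Z(\tau)$ at $\tau=\min_{b:s_b<s_a}\|\mu_a-\mu_b\|^2/(s_a-s_b)^2$. Computing these times and all values of $D$ takes $O(n_v^2d)$ operations, and so does each round. The functions in Step 3 are concave and piecewise linear, with integer slopes in $[0,2N]$. Each has $O(N)$ pieces, and all can be computed in $O(N^2\log N)$ operations. As $\lambda$ grows, each node ceases to be open at most once, and $P^v(\lambda)$ changes fewer than $n_v$ times. So there are $O(N)$ distinct partitions $\bS_\lambda$ to output. \qed

\end{document}
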